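\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}
\title{The sharp threshold for global convergence of EM on mixtures of Exponential densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The sharp threshold for EM on mixtures of Exponential densities}
\institute{}
\maketitle

\begin{abstract}
For a balanced mixture of two Exponential densities with known scale ratio
$\alpha$, Chandak and Dullerud proved that the EM algorithm converges globally when
$\alpha$ is below about $11.49$, and asked for the optimal range. We answer this
question in every dimension $d$. There is a threshold $\alpha_c(d)$ such that
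population EM reaches the true parameter from every start if and only if
$\alpha<\alpha_c(d)$. It satisfies $924<\alpha_c(1)<926$, and
$\alpha_c(d)-1\sim(72\log d/d)^{1/4}$ as $d\to\infty$. Failure can always be
avoided by starting at or below the sample mean. From such a start, finite-sample
EM attains relative error $O(\sqrt{\log(2d)/n})$ in $O(\log n)$ iterations once
$n\gtrsim\log(2d)$, with constants independent of $\alpha$ and $d$. We also prove
that this rate is minimax optimal.
\keywords{EM Algorithm \and Mixture models \and Convergence rates \and Phase transition}
\end{abstract}

\section{Introduction}\label{intro}

The likelihood of a mixture model can rarely be maximized in closed form, so it is
usually climbed with the Expectation-Maximization (EM) algorithm~\cite{dlr}. Each
step improves the likelihood, but the limit may depend on the starting point. The
models for which it is known not to are few, and most of them are Gaussian.

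Chandak and Dullerud~\cite{cd} recently treated the mixture
$\frac12\mathrm{Exp}(\beta^*)+\frac12\mathrm{Exp}(\beta^*/\alpha)$, with unknown
scale $\beta^*$ and known ratio $\alpha>1$. They showed that population EM contracts
towards $\beta^*$ from any start if $\alpha<\alpha_{\max}\approx11.49$. Their
finite-sample bound requires a sample size that can grow exponentially with the
number of iterations; they report $n\gtrsim10^{14}$ for $\alpha=4$ and tolerance
$0.01$. They left the optimal range of $\alpha$ open, conjectured that their rate is
minimax optimal, and expected the results to carry over to components with many
independent coordinates.

This paper settles these three points and removes the exponential sample size
requirement. Global convergence holds exactly up to a threshold, which is about
$925$ in their model. The threshold tends to $1$ as the dimension grows, so for
every fixed $\alpha$ global convergence fails in high dimension. A small
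initialization nevertheless gives the minimax rate for all ratios and all
dimensions. We first place these results in the literature.

\subsubsection{Mixture models}
Maximum likelihood for mixtures of Exponential densities was studied by
Jewell~\cite{jewell}, and Redner and Walker~\cite{rw} developed the local theory for
mixtures of exponential families. Globally, even the population likelihood can have
spurious local maxima, as it does for three equally weighted
Gaussians~\cite{jin}. Balanov and Bendory~\cite{bb} proved that for univariate
Gaussian location mixtures these disappear when the weights are estimated, and that
population EM then converges from any start with positive weights and distinct
means. Their proof uses the stationarity equations for each free weight and mean,
which are not available here.

\subsubsection{EM algorithm}
General results give convergence to stationary points~\cite{wu} or local
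rates~\cite{bwy}. Global convergence is known for balanced symmetric mixtures of two
Gaussians~\cite{xhm16,dtz,wz}, for two Laplace densities~\cite{br}, and, for a least
squares variant of EM, for two log-concave densities~\cite{qzc}. These are all
location mixtures. The closest analogue of our findings is the symmetric Gaussian
mixture with unequal known weights. There EM can have a spurious fixed
point~\cite{xhm18}, yet Weinberger and Bresler~\cite{wb} show that it is near-optimal
when started at zero. In our model the weights are equal, and the trap is created by
the skewness of the components.

Two devices in our proofs are borrowed. Enclosing empirical EM between monotone
scalar iterations is done in~\cite{wz,wb}, and order arguments for fixed-point
equations are familiar from M-estimation of scatter~\cite{kt}. The main new steps are
a contraction estimate that is uniform in $\alpha$ and $d$, and a proof that spurious
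fixed points cannot disappear as $\alpha$ increases.

\subsection{Outline}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:results} states the
population and finite-sample results. Section~\ref{sec:num} lists the numerical
values that locate the univariate threshold, and Section~\ref{sec:conclusion} gives
open questions. The main proofs are in Appendix~\ref{app:main}, and the lemmas they
rely on are in Appendix~\ref{app:tech}.

\section{Preliminaries \& Problem Set-Up}\label{sec:prelims}
Inequalities and maxima between vectors are coordinatewise, and $\one$ is the vector
of ones. The logistic function is $\sigma(y)=(1+e^{-y})^{-1}$. Unless stated
otherwise, $C$ and $c$ are positive absolute constants that may change between
occurrences. For $\alpha>1$ we write
\[
L=\log\alpha,\quad \eta=\frac{\alpha-1}{\alpha+1},\quad
\mu=\frac{\alpha+1}{2\alpha},\quad \nu=\frac{\alpha+1}{2},\quad
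\bar b=\frac{1+\alpha^{1/3}+\alpha^{2/3}}{3}.
\]
Thus $L=2\artanh\eta$, $\mu=1/(1+\eta)$, $\nu=1/(1-\eta)$ and
$\frac12<\mu<1<\bar b<\nu$.

The sub-Exponential norm is $\|Y\|_{\psi_1}=\inf\{K>0:\E e^{|Y|/K}\le2\}$.
Bernstein's inequality~\cite[Section 2.8]{vershynin} says that the average of $n$
independent copies of $Y$, with $\|Y\|_{\psi_1}\le K$, differs from $\E Y$ by more
than $x$ with probability at most $2\exp(-cn\min\{x^2/K^2,x/K\})$.

\subsection{Finite Mixture Models}
Let $\mathrm{Exp}(\beta)$ be the Exponential law with mean $\beta$. For $d\ge1$ and
$\beta\in(0,\infty)^d$ consider
\begin{equation}\label{eq:model}
P_\beta=\frac12\bigotimes_{j=1}^d\mathrm{Exp}(\beta_j)
+\frac12\bigotimes_{j=1}^d\mathrm{Exp}(\beta_j/\alpha).
\end{equation}
A draw from $P_\beta$ has coordinates $\beta_jE_j/Z$, where the latent variable $Z$
is uniform on $\{1,\alpha\}$ and $E_1,\dots,E_d$ are independent $\mathrm{Exp}(1)$
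variables, independent of $Z$. The mean is $\mu\beta$, so $\beta$ is identifiable.
The model of~\cite{cd} is the case $d=1$.

\subsection{The EM Algorithm}
From a current value $\beta$, the E-step averages the log-likelihood of $(X,Z)$ over
the posterior law of $Z$ under $P_\beta$. The M-step maximizes the result.
\emph{Finite-sample} EM averages over the observations and produces iterates
$\hat\beta_t$. \emph{Population} EM averages over the true law and produces iterates
$\beta_t$. A step never decreases the corresponding log-likelihood~\cite{dlr}.

\section{Main Results}\label{sec:results}
All results are under the following assumption.

\begin{assumption}[DGP]
The observations $X_1,\dots,X_n$ are independent with law $P_{\beta^*}$ as
in~\eqref{eq:model}. The ratio $\alpha>1$ is known and $\beta^*\in(0,\infty)^d$ is
unknown.
\end{assumption}
We write $\bar X$ for the sample mean and measure accuracy by
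\[
\err(\beta)=\max_{j\le d}|\beta_j/\beta_j^*-1|.
\]
Put $S_\beta(x)=\sum_jx_j/\beta_j$, $w(y)=\sigma(dL-(\alpha-1)y)$ and
$m(y)=1+(\alpha-1)w(y)$.

\begin{proposition}\label{prop:map}
The EM updates are $\hat\beta_{t+1}=\hat F(\hat\beta_t)$ and
$\beta_{t+1}=F(\beta_t)$, where
\[
\hat F(\beta)=\frac1n\sum_{i=1}^nX_i\,m(S_\beta(X_i)),\qquad
F(\beta)=\E\big[X\,m(S_\beta(X))\big].
\]
Both maps preserve the coordinatewise order, and
$\bar X<\hat F(\beta)<\alpha\bar X$ and $\mu\beta^*<F(\beta)<\nu\beta^*$. Moreover
$F(b\beta^*)=M(b)\beta^*$ for $b>0$, where $M$ is an increasing function that depends
only on $(\alpha,d)$ and satisfies $M(1)=1$.
\end{proposition}
For $d=1$ the update formulas are those of~\cite[Proposition 1]{cd}.

\subsection{Population EM Convergence Analysis}

\begin{theorem}[Sharp threshold for population EM]\label{thm:threshold}
For every $d\ge1$ there is $\alpha_c(d)\in(1,\infty)$ with the following properties.
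\begin{enumerate}
\item[(a)] For each $\alpha_0\in(1,\alpha_c(d))$ there is
$\varrho=\varrho(d,\alpha_0)<1$ such that, for all $\alpha\le\alpha_0$, all
$\beta_0\in(0,\infty)^d$ and all $t\ge0$,
\[
\err(\beta_{t+1})\le\varrho\,\err(\beta_t).
\]
\item[(b)] If $\alpha\ge\alpha_c(d)$, there is $b^\dagger\in(\bar b,\nu)$ such that
$\beta_t\to b^\dagger\beta^*\ne\beta^*$ whenever $\beta_0\ge b^\dagger\beta^*$. If
$\alpha>\alpha_c(d)$, the population log-likelihood has a local maximum that is not
global.
\item[(c)] $924<\alpha_c(1)<926$.
\item[(d)] $\alpha_c(d)-1\sim(72\log d/d)^{1/4}$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) replace the range $\alpha<11.49$ of~\cite{cd} by the optimal one. The
mechanism can be described informally as follows. At a very large start, all
observations are attributed to the component with the smaller scale, and the update
is close to $\nu\beta^*$. At $b\beta^*$, a typical observation from the other
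component is still misattributed if $b>(\alpha-1)/\log\alpha$. This number, the
logarithmic mean of $1$ and $\alpha$, is always below the arithmetic mean $\nu$. Only
atypical observations can therefore pull the iterate down, and these become rare as
$\alpha$ or $d$ grows.

Chandak and Dullerud argued heuristically that convergence breaks down as
$\alpha\to\infty$. The next result shows that only large starts are affected.

\begin{theorem}[Convergence for every ratio]\label{thm:basin}
Let $d\ge1$ and $\alpha>1$. If $\beta_0\le\bar b\beta^*$, then $\beta_t\to\beta^*$
geometrically. If $\beta_0\le\beta^*$, then
\[
\err(\beta_t)\le\tfrac12(0.991)^{t-1}\qquad\text{for all }t\ge1 .
\]
The local contraction factor satisfies $M'(1)\le4/\sqrt{27}<0.77$.
\end{theorem}

\subsection{Finite-Sample Convergence Analysis}

\begin{theorem}[Convergence of finite-sample EM]\label{thm:sample}
Let $\gamma\in(0,1)$ and $\delta=\sqrt{\log(2d/\gamma)/n}$.
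\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $d\ge1$, $\alpha>1$
and $n\ge C\log(2d/\gamma)$, with probability at least $1-\gamma$,
\[
\err(\hat\beta_t)\le C\delta+(0.995)^{t-2}
\qquad\text{for all }0<\hat\beta_0\le\max\{\bar X,\beta^*\},\ t\ge1 .
\]
\item[(b)] Let $\alpha\le\alpha_0<\alpha_c(d)$. There are $C'$ and $\lambda<1$,
depending only on $(d,\alpha_0)$, such that for every $n\ge1$, with probability at
least $1-\gamma$,
\[
\err(\hat\beta_t)\le C'(\delta+\delta^2+\lambda^t)
\qquad\text{for all }\hat\beta_0\in(0,\infty)^d,\ t\ge1 .
\]
\item[(c)] Let $\alpha>\alpha_c(d)$. There is $c'=c'(d,\alpha)>0$ such that, with
probability at least $1-2de^{-c'n}$, every run with $\hat\beta_0\ge\nu\beta^*$ has
$\hat\beta_t>\bar b\beta^*$ for all $t$.
\end{enumerate}
\end{theorem}

Taking $d=1$ and $\alpha_0=924$ in (b) gives the error rate
of~\cite[Corollary 5]{cd} with absolute constants, for all starts at once and with no
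condition on $n$. Part (a) has no restriction on $\alpha$, allows $d$ to be
exponentially large in $n$, and applies under the observable condition
$\hat\beta_0\le\bar X$. In both parts $O(\log n)$ iterations make the geometric term
negligible. The remaining term cannot be improved.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\alpha>1$, $0<\gamma\le1/5$ and $n\ge\log(d/\gamma)$. For every estimator
$\tilde\beta$ there is a $\beta^*$ under which
\[
\PP\Big(\err(\tilde\beta)\ge\tfrac16\sqrt{\log(d/\gamma)/n}\Big)>\gamma .
\]
\end{theorem}
This confirms the conjecture of~\cite{cd} in the regime $n\gtrsim\log(2d/\gamma)$.
The proof is a standard second moment argument. The moment estimator $\bar X/\mu$
also attains this rate; the point of Theorem~\ref{thm:sample}(a) is that EM attains it
without an accurate start.

\section{Numerical Evaluation}\label{sec:num}
No simulation is needed to locate $\alpha_c(1)$. For $d=1$, the map $M$ is
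determined, up to small and explicitly bounded terms, by
\begin{equation}\label{eq:H}
H(s)=\frac{\pi s^2\alpha^{-s}}{\sin\pi s}\,(L+\pi\cot\pi s),\qquad0<s<1 .
\end{equation}
With $a=\pi\cot\pi s$ we have $H'/H=2/s-(L+a)-(\pi^2+a^2)/(L+a)$. The proof of
Theorem~\ref{thm:threshold}(c) uses the four values in Table~\ref{tab}.

\begin{table}
\centering
\caption{Values of~\eqref{eq:H} and its derivative, rounded to the digits shown.}
\label{tab}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$\alpha$&$H(0.25)$&$H'(0.25)$&$H'(0.245)$\\
\midrule
$924$&$0.502152$&$-1.9836$&$-2.0132$\\
$926$&$0.501990$&&\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion \& Future Work}\label{sec:conclusion}
For balanced mixtures of two Exponential densities with a known ratio, global
convergence of EM is decided by a single threshold, and small starts give the minimax
rate on both sides of it. We do not address the following questions.
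\begin{itemize}
\item \textbf{Unequal weights and $K>2$ components}: Our estimates use the balance of
the two components. It remains to describe the ratios that give global convergence in
other cases.
\item \textbf{Dependence on the dimension}: We have not shown that $\alpha_c(d)$ is
monotone in $d$.
\item \textbf{The critical window}: Theorem~\ref{thm:sample} does not describe large
starts when $\alpha\to\alpha_c(d)$ as $n\to\infty$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{bwy} Balakrishnan, S., Wainwright, M.J., Yu, B.: Statistical guarantees for
the EM algorithm: from population to sample-based analysis. Ann. Statist.
\textbf{45}, 77--120 (2017)
\bibitem{bb} Balanov, A., Bendory, T.: Global convergence of EM for univariate
Gaussian mixtures with free weights. arXiv:2612.34252 (2026)
\bibitem{br} Barazandeh, B., Razaviyayn, M.: On the behavior of the
expectation-maximization algorithm for mixture models. arXiv:1809.08705 (2018)
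\bibitem{cd} Chandak, R., Dullerud, K.: Global convergence analysis of mixtures of
Exponential densities. arXiv:2606.28053 (2026)
\bibitem{dtz} Daskalakis, C., Tzamos, C., Zampetakis, M.: Ten steps of EM suffice for
mixtures of two Gaussians. In: COLT (2017)
\bibitem{dlr} Dempster, A.P., Laird, N.M., Rubin, D.B.: Maximum likelihood from
incomplete data via the EM algorithm. J. R. Stat. Soc. B \textbf{39}, 1--38 (1977)
\bibitem{dr} Dubhashi, D., Ranjan, D.: Balls and bins: a study in negative
dependence. Random Struct. Algorithms \textbf{13}, 99--124 (1998)
\bibitem{feller} Feller, W.: An Introduction to Probability Theory and Its
Applications, vol.~II, 2nd edn. Wiley (1971)
\bibitem{jewell} Jewell, N.P.: Mixtures of exponential distributions. Ann. Statist.
\textbf{10}, 479--484 (1982)
\bibitem{jin} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M.I.:
Local maxima in the likelihood of Gaussian mixture models: structural results and
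algorithmic consequences. In: NeurIPS (2016)
\bibitem{jp} Joag-Dev, K., Proschan, F.: Negative association of random variables
with applications. Ann. Statist. \textbf{11}, 286--295 (1983)
\bibitem{kt} Kent, J.T., Tyler, D.E.: Redescending M-estimates of multivariate
location and scatter. Ann. Statist. \textbf{19}, 2102--2119 (1991)
\bibitem{ps} P\'olya, G., Szeg\H{o}, G.: Problems and Theorems in Analysis II.
Springer (1976)
\bibitem{qzc} Qian, W., Zhang, Y., Chen, Y.: Global convergence of least squares EM
for demixing two log-concave densities. In: NeurIPS (2019)
\bibitem{rw} Redner, R.A., Walker, H.F.: Mixture densities, maximum likelihood and
the EM algorithm. SIAM Rev. \textbf{26}, 195--239 (1984)
\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University
Press (2018)
\bibitem{wb} Weinberger, N., Bresler, G.: The EM algorithm is adaptively-optimal for
unbalanced symmetric Gaussian mixtures. arXiv:2103.15653 (2021)
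\bibitem{wu} Wu, C.F.J.: On the convergence properties of the EM algorithm. Ann.
Statist. \textbf{11}, 95--103 (1983)
\bibitem{wz} Wu, Y., Zhou, H.H.: Randomly initialized EM algorithm for two-component
Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. Math. Stat.
Learn. \textbf{4}, 143--220 (2021)
\bibitem{xhm16} Xu, J., Hsu, D., Maleki, A.: Global analysis of expectation
maximization for mixtures of two Gaussians. In: NeurIPS (2016)
\bibitem{xhm18} Xu, J., Hsu, D., Maleki, A.: Benefits of over-parameterization with
EM. In: NeurIPS (2018)
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app:main}
Rescaling a coordinate of the data rescales the same coordinate of the iterates.
Except in the proof of Theorem~\ref{thm:lower}, we therefore take $\beta^*=\one$.

Let $D=d+1$. Let $G$ have the Gamma density $f(z)=z^de^{-z}/d!$ on $(0,\infty)$, with
maximum $f_*=f(d)$. Let $\xi$ be an independent logistic variable, with density
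$k=\sigma'$. To $b>0$ we always associate
\[
s=\frac{b}{\alpha-1},\qquad u=sL,
\]
and we define the increasing function
\[
A(s)=\E\,\sigma(dL-G/s)=\PP(G+s\xi<sdL).
\]
By dominated convergence, $A$ is smooth in $(\alpha,s)$.

\subsection*{Proof of Proposition~\ref{prop:map}}
Under $P_\beta$ the posterior odds of $Z=\alpha$ are
$\alpha^de^{-(\alpha-1)S_\beta(x)}$, so the posterior mean of $Z$ is $m(S_\beta(x))$.
Up to terms free of $\beta'$, the complete log-likelihood at $\beta'$ is
$-\sum_j(\log\beta_j'+Zx_j/\beta_j')$. Averaging and maximizing gives $\hat F$ and
$F$. The order property and the bounds hold because $m$ is decreasing with values in
$(1,\alpha)$.

By symmetry, each coordinate of $F(b\one)$ equals $M(b)=d^{-1}\E[S\,m(S/b)]$, where
$S=S_{\one}(X)$. The variable $ZS$ is Gamma with shape $d$ and is independent of $Z$,
and $d^{-1}\E[ZS\,\phi(ZS)]=\E\phi(G)$ for bounded $\phi$. Conditioning on $Z$ gives
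\begin{equation}\label{eq:M}
M(b)=\mu+\frac{\alpha-1}{2}\Big[A(s)+\frac{A(\alpha s)}{\alpha}\Big]
=1+\frac{\alpha-1}{2}\Big[A(s)-\frac{1-A(\alpha s)}{\alpha}\Big].
\end{equation}
Since $\sigma(z-dL)=\alpha^{-d}e^z\sigma(dL-z)$ and $\alpha s=s+b$,
\[
\frac{1-A(\alpha s)}{\alpha}
=\int_0^\infty\sigma(dL-z)\,e^{-(b-1)z}\,\frac{s^Dz^de^{-sz}}{d!}\diff z .
\]
Hence
\begin{equation}\label{eq:M2}
M(b)-1=\frac{\alpha-1}{2}\,\E\Big[\sigma(dL-G/s)\big(1-e^{-(b-1)G/s}\big)\Big],
\end{equation}
and in particular $M(1)=1$. \qed

\medskip\noindent
We record three consequences. First, by~\eqref{eq:M},
\begin{equation}\label{eq:g}
\frac{2(M(b)-b)}{\alpha-1}=g(s)-\frac{1-A(\alpha s)}{\alpha},\qquad
g(s):=A(s)-2s+\frac2{\alpha-1}.
\end{equation}
Second, $A'(s)=\int_0^\infty zk(z-dL)f(sz)\diff z$, so with
$q(z)=\frac12\big(f(sz)+f(\alpha sz)\big)$,
\begin{equation}\label{eq:Mprime}
M'(b)=\frac{A'(s)+A'(\alpha s)}2=\int_0^\infty zk(z-dL)q(z)\diff z
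\le f_*\log(1+\alpha^d).
\end{equation}
Third, let $R(b)=(M(b)-1)/(b-1)$, with $R(1)=M'(1)$. By~\eqref{eq:M2},
\begin{equation}\label{eq:R}
R(b)=\frac{(\alpha-1)s^D}{2\,d!}\int_0^\infty\!\!\int_0^z
\sigma(dL-z)\,z^de^{-sz-(b-1)v}\diff v\diff z>0 .
\end{equation}
We extend all maps continuously to the boundary, so that $\hat F(0)=\bar X$,
$M(0)=\mu$ and $R(0)=1-\mu$. If $b_-$ and $b_+$ are the smallest and largest
coordinates of $\beta$, then $M(b_-)\one\le F(\beta)\le M(b_+)\one$. Thus, for any
interval $I$,
\begin{equation}\label{eq:sandwich}
\err(F(\beta))\le\big(\sup\nolimits_IR\big)\err(\beta)\qquad(\beta\in I^d).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:threshold}}
\subsubsection{1. Existence of the threshold:}
Write $M_\alpha$ to show the dependence on $\alpha$, and define the continuous
function
\[
\Phi(\alpha)=\max_{\bar b\le b\le\nu}\,(M_\alpha(b)-b).
\]
We have $R<1$ on $[0,\bar b]$ by Lemma~\ref{lem:location}, and on $[\nu,\infty)$
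because $M<\nu$. So $\Phi(\alpha)<0$ if and only if $R<1$ everywhere, and
$\Phi(\alpha)>0$ if and only if $M(b)>b$ for some $b>1$.

If $\alpha^d\le2$, then $R\le(\log3)/e$ by~\eqref{eq:Mprime} and
Lemma~\ref{lem:gamma}, so $\Phi(\alpha)<0$. As $\alpha\to\infty$ we have
$A(1/4)\to1$, so~\eqref{eq:M} gives $M(b)>b$ at $b=(\alpha-1)/4$, and
$\Phi(\alpha)>0$.

Suppose $\Phi(\alpha_1)=0$. Any maximizer $b'$ is interior, so $M_{\alpha_1}(b')=b'$
and $M_{\alpha_1}'(b')=1$. By Lemma~\ref{lem:trans}, $\partial_\alpha M>0$ near
$(\alpha_1,b')$. Hence $\Phi>0$ just to the right of $\alpha_1$. Also $\Phi<0$ just to
the left. Otherwise there are $\alpha^{(i)}\uparrow\alpha_1$ and points $b^{(i)}$,
converging to a maximizer, with $M_{\alpha^{(i)}}(b^{(i)})\ge b^{(i)}$. Then
$M_{\alpha_1}(b^{(i)})>b^{(i)}$ for large $i$, a contradiction. So $\Phi$ passes from
negative to positive at each zero. It therefore has exactly one zero, which we call
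$\alpha_c(d)$.

\subsubsection{2. Parts (a) and (b):}
For $\alpha^d\le2$ we have already bounded $R$. With $R(\infty)=0$, the function $R$
is jointly continuous and less than $1$ on the compact set
$\{2^{1/d}\le\alpha\le\alpha_0\}\times[0,\infty]$. Now~\eqref{eq:sandwich} gives (a).

If $\alpha\ge\alpha_c(d)$, the largest fixed point $b^\dagger$ of $M$ lies in
$(\bar b,\nu)$. For $b>b^\dagger$ we have $b^\dagger\le M(b)<b$, so the iterates of $M$
from $b$ decrease to $b^\dagger$. Since $F$ preserves order,
$\beta_t\to b^\dagger\one$ whenever $\beta_0\ge b^\dagger\one$.

If $\alpha>\alpha_c(d)$, choose $b\in(\bar b,\nu)$ with $M(b)>b$. Then $F$ maps the
box $[b,\nu]^d$ into its interior. Let $\beta$ maximize the population log-likelihood
on this box. By the ascent property, $F(\beta)$ is also a maximizer. It is interior,
so it is a local maximum. It is not global, because $\one$ is the unique global
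maximizer.

\subsubsection{3. Part (c):}
Let $d=1$ and $0<s<1$. Then $1-A(s)=s^2\int_0^\infty z\sigma(z-L)e^{-sz}\diff z$.
Differentiating Euler's integral
$\int_{\mathbb R}\sigma(z-L)e^{-sz}\diff z=\pi\alpha^{-s}/\sin\pi s$ in $s$, and
removing the negative half-line, gives
\[
A(s)=1-H(s)-r(s),\qquad r(s)=s^2\int_0^\infty\frac{ze^{sz}}{1+\alpha e^z}\diff z .
\]
From $\alpha e^z\le1+\alpha e^z\le(\alpha+1)e^z$ we get
\[
\frac1{9(\alpha+1)}\le r(1/4)\le\frac1{9\alpha},\qquad
0\le r'(s)\le\frac{2s}{\alpha(1-s)^3}.
\]

Let $\alpha=926$. By Table~\ref{tab},
\[
g(1/4)\ge\tfrac12-0.501991-\tfrac1{9\cdot926}+\tfrac2{925}>4\cdot10^{-5}.
\]
Using $\sigma(y)\le e^y$ we have
$(1-A(\alpha/4))/\alpha\le(\alpha-4)^{-2}<2\cdot10^{-6}$. By~\eqref{eq:g},
$\Phi(926)>0$.

Let $\alpha=924$. We first show that $g'$ is unimodal on $(0,\infty)$. The function
$\phi(z)=z^2k(z-L)$ is log-concave, so $\phi'$ changes sign once, from $+$ to $-$, at
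some $z_0$. Integration by parts gives $A'(s)=\int_0^\infty\phi'(z)e^{-sz}\diff z$, and
hence
\[
\frac{\mathrm d}{\mathrm ds}\big(e^{sz_0}A''(s)\big)
=\int_0^\infty z(z-z_0)\phi'(z)e^{-s(z-z_0)}\diff z<0 .
\]
So $g''=A''$ changes sign at most once, from $+$ to $-$. Table~\ref{tab}, with
$r'<0.0013$ on $(0,1/4]$, gives
\[
g(0.25)<-10^{-4},\qquad-0.018<g'(0.25)<0<g'(0.245).
\]
By unimodality, $g'>-0.018$ on $[0.245,0.25]$. On this interval, therefore,
$g<-10^{-4}+0.018\cdot0.005<0$. The set $\{g'>0\}$ is an interval containing $0.245$
but not $0.25$. So $g$ is nonincreasing on $[0.25,\infty)$, and its maximum on
$[\bar b/923,0.245]$ is at an endpoint. Since $g(\bar b/923)<0$ by
Lemma~\ref{lem:location}, we have $g<0$ on $[\bar b/923,\infty)$. By~\eqref{eq:g},
$\Phi(924)<0$.

\subsubsection{4. Part (d):}
Fix $a>0$ and let $L=(a\log d/d)^{1/4}$. Write $u=1+y\sqrt{\log d/d}$. Since
$2/L-2/(\alpha-1)=1-L/6+O(L^3)$,
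\begin{equation}\label{eq:asym}
g(s)=L\Big(\frac16-\frac{2y}{\sqrt a}\Big)-(1-A(s))+O(L^3),
\end{equation}
with a remainder that does not depend on $y$.

The variable $G$ is a sum of $D$ standard Exponentials. By Cram\'er's
theorem~\cite[Section XVI.7]{feller}, $\PP(G>D+x\sqrt D)$ is asymptotic to the standard
normal tail at $x$ when $x\to\infty$ and $x=o(D^{1/6})$. For fixed $y>0$ we have
$s=O(d^{1/4})$, so $\PP(s|\xi|>\sqrt d)$ decays faster than any power of $d$. Hence
\[
1-A(s)=\PP\big(G+s\xi\ge d+y\sqrt{d\log d}\big)=d^{-y^2/2+o(1)},
\qquad L=d^{-1/4+o(1)} .
\]

If $a>72$, fix $y\in(1/\sqrt2,\sqrt a/12)$. Then $1-A(\alpha s)\le1-A(s)=o(L)$.
By~\eqref{eq:g} and~\eqref{eq:asym}, $M(b)>b$ for large $d$, so $\alpha>\alpha_c(d)$.

If $a<72$, fix $y_0\in(\sqrt a/12,1/\sqrt2)$ and let $d$ be large. For $y\ge y_0$,
\eqref{eq:asym} is negative because of its first term. For $0\le y\le y_0$ it is
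negative because $1-A(s)\ge d^{-y_0^2/2+o(1)}$, which is of larger order than $L$. For
$y<0$ and $b>1$, Lemma~\ref{lem:location}(ii) gives $M(b)<b$. Hence
$\alpha<\alpha_c(d)$. We conclude that $\log\alpha_c(d)\sim(72\log d/d)^{1/4}$, which
is equivalent to (d). \qed

\subsection*{Proof of Theorem~\ref{thm:basin}}
By Lemma~\ref{lem:location} and compactness, $\sup_{[0,\bar b]}R<1$. So $F$ maps
$(0,\bar b]^d$ into itself, and~\eqref{eq:sandwich} gives the first claim. If
$\beta_0\le\one$, then $\beta_t\in[\mu,1]^d$ for $t\ge1$. Since $1-\mu<1/2$, the
remaining claims follow from~\eqref{eq:sandwich} and Lemma~\ref{lem:contract}. \qed

\subsection*{Proof of Theorem~\ref{thm:sample}}
Let $Y_b$ be any one coordinate of $X\,m(S_{b\one}(X))$, say the $j$th. Then
$Y_b\le\alpha E_j$, so $\|Y_b\|_{\psi_1}\le2\alpha$.

\subsubsection{1. Part (a):}
Let $I=[\mu,1+\eta/4]$. We first bound $\|Y_b\|_{\psi_1}$ on $I$ independently of
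$\alpha$. Considering the two values of $Z$ gives $Y_b\le E_j+Y'$, where
$Y'=(\alpha-1)E_j\,w(\sum_lE_l/b)$. For an integer $p\ge1$ we have
$w(y)^p\le w(y)\le\alpha^{d/2}e^{-(\alpha-1)y/2}$, and so
\[
\E (Y')^p\le(\alpha-1)^p\alpha^{d/2}\,p!\,\Big(1+\frac{\alpha-1}{2b}\Big)^{-d-p}
\le p!\,(2b)^p .
\]
The last step uses $1+(\alpha-1)/(2b)\ge\sqrt\alpha$, which holds because
$b\le(1+\sqrt\alpha)/2$ by Lemma~\ref{lem:contract}. Thus
$\|Y_b\|_{\psi_1}\le2+4b\le7$.

We may assume $\delta\le1$. By Lemma~\ref{lem:contract}, Lemma~\ref{lem:transfer}
applies on $I$ with $\varrho=0.991$, $\lambda=0.995$ and $\omega\le C\delta$. By
Bernstein's inequality, $\max_j|\bar X_j-\mu|\le C\delta$ with probability at least
$1-\gamma/4$. We work on these two events. Let $C_0$ be a large absolute constant, and
take the constant in the condition on $n$ so large that $C_0\delta\le1/2$.

If $\eta<C_0\delta$, then $\alpha\le3$, $1-\mu\le\eta$ and $\nu-1\le2\eta$. The bounds
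$\bar X\le\hat\beta_t\le\alpha\bar X$ give $\err(\hat\beta_t)\le C\delta$ for all
$t\ge1$.

If $\eta\ge C_0\delta$, then $\bar X\le\one$ and $\omega\le\eta/4\le1-\mu$. Applying
Lemma~\ref{lem:transfer} at $\mu\one$ and $(1+\eta/4)\one$ shows that $\hat F$ maps
$I^d$ into itself. Since $\hat\beta_0\le\one$, all iterates are at most
$(1+\eta/4)\one$, and in particular have error at most $1$. Since
$\hat\beta_1\ge\bar X$, Lemma~\ref{lem:burn} gives
$\hat\beta_2\ge\hat F(\bar X)\ge\mu\one$ outside a further event of probability
$\gamma/2$. So $\hat\beta_t\in I^d$ for $t\ge2$, and
$\err(\hat\beta_t)\le\max\{\lambda^{t-2},\omega\}$.

\subsubsection{2. Part (b):}
Apply Lemma~\ref{lem:transfer} with $I=[0,\infty)$, $K=2\alpha_0$, the bound $\varrho$
on $R$ from the proof of Theorem~\ref{thm:threshold}(a), and $\lambda=(1+\varrho)/2$.
At $\beta=0$ it gives $\bar X\le(2+\omega)\one$, so
$\err(\hat\beta_1)\le\alpha_0(2+\omega)$ for every start. Hence
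$\err(\hat\beta_t)\le\max\{\lambda^{t-1}\alpha_0(2+\omega),\omega\}$.

\subsubsection{3. Part (c):}
Choose $b\in(\bar b,\nu)$ with $M(b)>b$. By Bernstein's inequality,
$\hat F(b\one)\ge b\one$ with probability at least $1-2de^{-c'n}$. On this event
$\hat F$ maps $[b,\infty)^d$ into itself. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
We may reveal the latent variables to the estimator. Let
$h=\frac12\sqrt{\log(d/\gamma)/n}\le\frac12$. Let $\PP_0$ be the law of the complete
sample under $\one$, and $\PP_j$ its law when the $j$th scale is changed to $1+h$.
Under $\PP_0$ the likelihood ratios $\ell_j=\mathrm d\PP_j/\mathrm d\PP_0$ are
independent, because $\ell_j$ depends only on $(E_{ij})_{i\le n}$. They have mean $1$,
and
\[
\E_0\ell_j^2=(1-h^2)^{-n}\le e^{4nh^2/3}=(d/\gamma)^{1/3}.
\]
Suppose the claim fails, and let $\mathcal A=\{\max_j\tilde\beta_j\ge1+h/3\}$. Then
$\PP_0(\mathcal A)\le\gamma$. Also $\PP_j(\mathcal A)\ge1-\gamma$ for $j\ge1$, since
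$(1+h)(1-h/3)\ge1+h/3$. By the Cauchy--Schwarz inequality,
\[
\frac35\le1-2\gamma\le\E_0\Big[\Big(\frac1d\sum_j\ell_j-1\Big)1_{\mathcal A}\Big]
\le\Big(\frac\gamma d\Big)^{1/3}\le5^{-1/3}<\frac35 ,
\]
a contradiction. \qed

\section{Additional technical results}\label{app:tech}
We keep the notation of Appendix~\ref{app:main} and put $b_1=(1+\sqrt\alpha)/2$.

\begin{lem}\label{lem:gamma}
We have $f_*\le\min\{1/e,(2\pi d)^{-1/2}\}$. The numbers $p_d=\PP(G>d)$ decrease in
$d$, with $p_1=2/e$ and $p_4=\frac{103}3e^{-4}<0.629$. For every $a>0$,
\[
1-p_d\le\PP(G+a\xi<d)\le\tfrac12 .
\]
\end{lem}
\begin{proof}
Stirling's inequality gives $f_*\le(2\pi d)^{-1/2}$. This is below $1/e$ for $d\ge2$,
and $f_*=1/e$ for $d=1$. Integration by parts gives
$p_d-p_{d+1}=\int_d^{d+1}f-f(d+1)$, which is positive as $f$ decreases on $[d,\infty)$.

For $0\le v<d$ we have $f(d+v)/f(d-v)=\exp(2d\artanh(v/d)-2v)\ge1$. So
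$\frac12[\PP(G<d+v)+\PP(G<d-v)]$ increases from $1-p_d$ to $\frac12$ as $v$ runs over
$[0,\infty)$. Average over $v=a|\xi|$. \qed
\end{proof}

\begin{lem}[Uniform contraction]\label{lem:contract}
We have $R(1)\le4/\sqrt{27}$, $R<1$ on $[1,b_1]$, $1+\eta/4\le b_1$, and $R\le0.991$
on $[\mu,1+\eta/4]$.
\end{lem}
\begin{proof}
\emph{The case $b\ge1$.} Put $x=\eta(1-1/b)$ and
$\kappa=\sqrt{1-\eta^2}=\sqrt\alpha/\nu$. Then $1+1/(2s)=\nu(1-x)$ and
$1+(b-\frac12)/s=\nu(1+x)$. Inserting $\sigma(y)\le\frac12e^{y/2}$ in~\eqref{eq:M2}
gives
\[
M(b)-1\le\tfrac12\eta\kappa^d\big[(1-x)^{-D}-(1+x)^{-D}\big].
\]
Since $b-1=bx/\eta$ and $1/b\le1-x$,
\begin{align*}
R(b)\le U(x)&:=\eta^2\kappa^d(1-x)\frac{(1-x)^{-D}-(1+x)^{-D}}{2x}\\
&=\eta^2\kappa^d\sum_{j=0}^d(1-x)^{-j}(1+x)^{j-D}.
\end{align*}
The function $U$ is log-convex on $[0,1)$, being a sum of log-convex functions.
Maximizing over $\eta$ gives
\begin{equation}\label{eq:R1}
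R(1)\le U(0)=D\eta^2(1-\eta^2)^{d/2}
\le\frac{2(d+1)}{d+2}\Big(\frac d{d+2}\Big)^{d/2}\le\frac4{\sqrt{27}}<0.77 .
\end{equation}
Here the maximum is largest at $d=1$, since its logarithmic derivative in $d$ is
$1/D-\artanh(1/D)<0$.

The point $b_1$ corresponds to $x=1-\kappa$, and
$U(1-\kappa)\le\eta^2/(2(1-\kappa))=(1+\kappa)/2<1$. By log-convexity, $U<1$ on
$[0,1-\kappa]$ and $U\le\sqrt{0.77}$ on the first half of this interval. If
$b\le1+\eta/4$, then $x\le\eta^2/4\le(1-\kappa)/2$. This proves all claims about
$b\ge1$.

\emph{The case $\mu\le b\le1$.} At $b=\mu$ we have $\alpha s=1/(2\eta)$ and
$1-\mu=(\alpha-1)/(2\alpha)$. By~\eqref{eq:M}, $L\ge2\eta$ and Lemma~\ref{lem:gamma},
\[
R(\mu)\le1-A\Big(\frac1{2\eta}\Big)\le\PP\Big(G+\frac\xi{2\eta}\ge d\Big)\le p_d .
\]
By~\eqref{eq:R}, $b^{-D}R(b)$ is a positive mixture of exponential functions of $b$,
so it is log-convex. For $a\in(0,1)$ and $b=a+(1-a)\mu=\mu(1+a\eta)$, this gives
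\[
R(b)\le R(1)^a\,p_d^{\,1-a}\,e^{D\Delta},
\]
where
\[
\Delta=\log(1+a\eta)-a\log(1+\eta)=a(1-a)\int_0^\eta\frac{v\diff v}{(1+av)(1+v)} .
\]
Since $\Delta$ increases in $\eta$, we have
$\Delta\le\log(1+a)-a\log2\le\log2-1-\log\log2<0.06$. For $d\le3$ we obtain
$R(b)\le0.77e^{0.24}<0.98$.

For $d\ge4$ put $y=\eta^2$ and use $\Delta\le a(1-a)y/2$. By~\eqref{eq:R1},
\[
R(1)\,e^{D\Delta/a}\le Dye^{-aDy/2}\,\big[(1-y)^de^{Dy}\big]^{1/2}
\le\frac2{ea}\big[e(4/5)^4\big]^{1/2}<\frac{0.777}a ,
\]
because $(1-y)^de^{Dy}$ has maximum $e(1+1/d)^{-d}$. Take $p=0.629$, and recall that
$\max_{a>0}(v/a)^a=e^{v/e}$. Then
\[
R(b)\le p\Big(\frac{0.777}{pa}\Big)^a\le p\exp\Big(\frac{0.777}{ep}\Big)<0.991 .
\]
\qed
\end{proof}

The next lemma shows that a spurious fixed point must be far from the truth. Let
$\chi(u)=ue^{1-u}\le1$.

\begin{lem}[Location of spurious fixed points]\label{lem:location}
\begin{enumerate}
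\item[(i)] For $b_1\le b\le\bar b$ we have $g(s)<0$. Consequently $R<1$ on
$[0,\bar b]$.
\item[(ii)] If $b>1$, $M(b)\ge b$ and $u\le1$, then $\alpha>(5/2)^3$ and
\begin{equation}\label{eq:nec}
\frac L4\chi(u)+\frac1b\ge1 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Both parts use the identity
\begin{equation}\label{eq:tilt}
\sigma(y)=\sigma(y)^{1-\tau}(1-\sigma(y))^\tau e^{\tau y}.
\end{equation}

(i) As $\tau$ decreases from $1/2$ to $1/3$, the value $s=\tau/(\alpha^\tau-1)$
increases, and the corresponding $b$ runs from $b_1$ to $\bar b$. For such $\tau$,
\eqref{eq:tilt} gives
$\sigma(y)\le(1-\tau)^{1-\tau}\tau^\tau e^{\tau y}\le(1-\tau)e^{\tau y}$. Hence
\[
A(s)\le(1-\tau)\alpha^{d\tau}(1+\tau/s)^{-D}=(1-\tau)\alpha^{-\tau}.
\]
It follows that $-\alpha^\tau(\alpha^\tau-1)(\alpha-1)g(s)$ is at least
\[
h(L)=(3\tau-1)e^{(1+\tau)L}+(1-\tau)e^L-2e^{2\tau L}+3(1-\tau)e^{\tau L}-(1-\tau).
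\]
Direct substitution shows $h(0)=h'(0)=h''(0)=0$. By Descartes' rule for exponential
sums~\cite[Part V, Problem 77]{ps}, the number of real zeros, with multiplicity, is at
most the number of sign changes of the coefficients ordered by exponent. Here that
number is three, also at the two endpoint values of $\tau$. The leading nonzero
coefficient is positive. So $h(L)>0$ for $L>0$, and $g(s)<0$.

By~\eqref{eq:g}, $R<1$ on $[b_1,\bar b]$. Lemma~\ref{lem:contract} covers $[\mu,b_1]$.
On $[0,\mu)$ we have $M(b)\ge\mu>b$, so $R<1$ there too.

(ii) Take $\tau=1/L-s$. Then $0\le\tau\le1/L-1/(\alpha-1)<1/2$. Weighting the law of
$G/s$ by $e^{-\tau G/s}$ gives $u^D$ times the law of $LG$. So~\eqref{eq:tilt} and
H\"older's inequality yield
\[
A(s)\le e^{d(1-u)}u^D\,p^{1-\tau}(1-p)^\tau,\qquad p=A(1/L).
\]
By Lemma~\ref{lem:gamma}, $p\le\frac12$, so
$p^{1-\tau}(1-p)^\tau\le\sqrt{p(1-p)}\le\frac12$. Therefore
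$A(s)\le\frac u2\chi(u)^d\le\frac{sL}2\chi(u)$. On the other hand, $M(b)\ge b$
and~\eqref{eq:g} give $A(s)\ge2s(1-1/b)$. This proves~\eqref{eq:nec}.

By (i), $b>\bar b$. So~\eqref{eq:nec} implies $(1-L/4)\bar b<1$. It remains to exclude
this for $0<L\le3\log\frac52$. The Taylor coefficients of $\bar b$ in $L$ are $a_0=1$
and $a_j=(1+2^j)/(3^{j+1}j!)$ for $j\ge1$. For $j\ge3$ we have
$a_j/a_{j-1}\le2/(3j)<1/4$. Hence
\[
\frac{(1-L/4)\bar b-1}L=\sum_{j\ge1}\Big(a_j-\frac{a_{j-1}}4\Big)L^{j-1}
\]
is concave on $[0,\infty)$. It equals $1/12$ at $L=0$. It is positive at
$L=3\log\frac52$, where $\bar b=13/4$ and $L/4<0.688<9/13$. So it is positive in
between. \qed
\end{proof}

\begin{lem}[Direction of every bifurcation]\label{lem:trans}
If $b>1$, $M(b)=b$ and $M'(b)=1$, then $\partial_\alpha M_\alpha(b)>0$.
\end{lem}
\begin{proof}
At fixed $b$, both $s$ and $\alpha s=s+b$ have $\alpha$-derivative $-s/(\alpha-1)$. At
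fixed $s$ we have $\partial_LA(s)=sd\int_0^\infty k(z-dL)f(sz)\diff z$.
Differentiating~\eqref{eq:M} therefore gives
\begin{align*}
\partial_\alpha M={}&\frac12\Big[A(s)-\frac{1-A(\alpha s)}{\alpha^2}\Big]
-\frac s2\Big[A'(s)+\frac{A'(\alpha s)}\alpha\Big]\\
&+\frac{bd}\alpha\int_0^\infty k(z-dL)q(z)\diff z .
\end{align*}
By~\eqref{eq:M} and $M(b)=b$, the first term is at least $(b-1)/(\alpha-1)$.
By~\eqref{eq:Mprime} and $M'(b)=1$, the second is at least $-s$, and the integral
equals $(1-\theta)/(dL)$, where
\[
\theta=\int_0^\infty(z-dL)k(z-dL)q(z)\diff z .
\]
Thus $\partial_\alpha M\ge b(1-\theta)/(\alpha L)-1/(\alpha-1)$. With $v=L/2$, it is
enough to prove
\begin{equation}\label{eq:goal}
u(1-\theta)>u_*:=\frac{\alpha L^2}{(\alpha-1)^2}=\Big(\frac v{\sinh v}\Big)^2 .
\end{equation}
Note that $u_*<1$, and that $u_*<0.725$ when $L\ge2$. Since
$\int_0^\infty yk(y)\diff y=\log2$,
\begin{equation}\label{eq:theta}
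\theta\le\log2\cdot\sup_{z\ge dL}q(z)\le f_*\log2<0.255 .
\end{equation}

\emph{Case 1: $L<2$.} By Lemma~\ref{lem:location}(ii), $u>1$. From $g(s)\ge0$ and
$\coth v\le1/v+v/3$,
\[
A(s)\ge\frac2L-\frac2{\alpha-1}\ge1-\frac L6>\frac23 .
\]
The density of $G+s\xi$ is at most $f_*$, so Lemma~\ref{lem:gamma} gives
$A(s)\le\frac12+d(u-1)f_*$. Hence $u-1>1/(6df_*)>f_*$, using $2\pi df_*^2\le1$. Since
$f_*\log2<1-\log2$, we get $u(1-\theta)>(1+f_*)(1-f_*\log2)>1$.

\emph{Case 2: $2\le L\le3\log\frac52$.} Again $u>1$, so $u(1-\theta)>0.745>u_*$.

\emph{Case 3: $L>3\log\frac52$.} Now $b>\bar b>13/4$ and $\alpha u>bL>8$. For $z\ge dL$
this gives $f(\alpha sz)\le f(8d)=f_*\chi(8)^d<0.01f_*$. So the first bound
in~\eqref{eq:theta} gives $\theta<0.13$. Suppose~\eqref{eq:goal} fails. Then
$u\le u_*/0.87<1$. Since $ue^{-2u}\le1/(2e)$, we have
$\chi(u)\le\sqrt{eu/2}\le1.25\sqrt{u_*}$. The function $v^2/\sinh v$ is largest where
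$v=2\tanh v$, that is at $v\approx1.915$, and its maximum is below $1.105$. Therefore
\[
\frac L4\chi(u)+\frac1b\le0.625\,\frac{v^2}{\sinh v}+\frac4{13}<0.691+0.308<1 ,
\]
contradicting~\eqref{eq:nec}. \qed
\end{proof}

The last two lemmas concern the sample, with $\delta$ and $Y_b$ as in
Theorem~\ref{thm:sample} and its proof.

\begin{lem}[From population to sample]\label{lem:transfer}
Let $I\subset[0,\infty)$ be a closed interval containing $1$, and let
$0<\varrho<\lambda<1$. Suppose that $R(b)\le\varrho$ and $\|Y_b\|_{\psi_1}\le K$ for
$b\in I$. There is $C_1=C_1(K,\varrho,\lambda)$ such that, with
$\omega=C_1(\delta+\delta^2)$ and with probability at least $1-\gamma/4$,
\[
\err(\hat F(\beta))\le\lambda\max\{\err(\beta),\omega\}\qquad\text{for all }\beta\in I^d .
\]
\end{lem}
\begin{proof}
Let $\zeta=\sqrt{\lambda/\varrho}$ and $r_l=\omega\zeta^l$ for $l\ge0$. Let $b_l^\pm$
be the point of $I$ nearest to $1\pm r_l$. Consider the event that
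\[
|\hat F_j(b_l^\pm\one)-M(b_l^\pm)|\le\varrho(\zeta-1)r_l
\quad\text{for all }j,l\text{ and both signs.}
\]
By Bernstein's inequality, it fails with probability at most
$4d\sum_l(\gamma/2d)^{C_2\zeta^l}$, where $C_2$ can be made as large as we wish by the
choice of $C_1$. Since $\zeta^l\ge1+l(\zeta-1)$, this is at most $\gamma/4$ when
$C_2\ge\max\{5,1/(\zeta-1)\}$.

On the event, $\err(\hat F(b_l^\pm\one))\le\varrho\zeta r_l$. Given $\beta\in I^d$,
take the least $l$ with $\err(\beta)\le r_l$. Then $b_l^-\one\le\beta\le b_l^+\one$ and
$r_l\le\zeta\max\{\err(\beta),\omega\}$. The claim follows because $\hat F$ preserves
order. \qed
\end{proof}

The sample mean can fall slightly below $\mu\one$, where Lemma~\ref{lem:contract} does
not apply. The final lemma shows that one step corrects this, even if $d$ is much
larger than $n$.

\begin{lem}[The step from the sample mean]\label{lem:burn}
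There is an absolute constant $C_0$ such that, if $\eta\ge C_0\delta$, then
$\hat F(\bar X)\ge\mu\one$ with probability at least $1-\gamma/2$.
\end{lem}
\begin{proof}
The constants $C,c,c_1$ below do not depend on $C_0$, which is chosen last. Note that
$\delta\le1/C_0$. Write $X_{ij}=E_{ij}/Z_i$. Let $J=\{i:Z_i=\alpha\}$, $N=|J|$ and
$\hat\pi=1-N/n$. Let $Q_j$ and $Q_j'$ be the averages of $E_{ij}$ over $i\in J$ and
over $i\notin J$. Apply Hoeffding's inequality to the labels, and then Bernstein's
inequality given the labels. With probability at least $1-\gamma/4$,
\begin{equation}\label{eq:good}
|\hat\pi-\tfrac12|+\max_j\big(|Q_j-1|+|Q_j'-1|\big)\le C\delta,\qquad
\Big|\sum_j(Q_j-Q_j')\Big|\le C\delta\sqrt d .
\end{equation}
On this event $N\ge n/4\ge2$ and $\bar X_j\ge\mu-C\delta$.

Put $\hat\nu=1+(\alpha-1)\hat\pi$ and $\vartheta=\alpha\hat\pi/\hat\nu\in(0,1)$. For
$i\in J$,
\[
\hat\nu\,S_{\bar X}(X_i)=\sum_jV_jW_{ij},\qquad
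V_j=\frac{Q_j}{(1-\vartheta)Q_j+\vartheta Q_j'},\qquad W_{ij}=\frac{E_{ij}}{Q_j}.
\]
Under~\eqref{eq:good}, $V_j=1+\vartheta(Q_j-Q_j')+O(\delta^2)$. So $V_j\in[\frac12,2]$
and
\begin{equation}\label{eq:V}
\sum_jV_j\le d+C\delta\sqrt d+C\delta^2d .
\end{equation}
For large $C_0$ we also have $|\hat\pi-\frac12|\le\eta/24$, and hence
\begin{equation}\label{eq:margin}
\frac{\hat\nu L}{\alpha-1}=\big(1+2\eta(\hat\pi-\tfrac12)\big)\frac L{2\eta}
\ge\Big(1-\frac{\eta^2}{12}\Big)\Big(1+\frac{\eta^2}3\Big)\ge1+\frac{\eta^2}5 .
\end{equation}

Condition on labels and averages that satisfy~\eqref{eq:good}. The columns
$(W_{ij}/N)_{i\in J}$ are then independent and uniform on the simplex. Each $W_{ij}$
has mean $1$, variance $(N-1)/(N+1)\ge\frac13$ and fourth moment at most $24$. So
$T_i=\sum_jV_j(W_{ij}-1)$ is centered, with $\E T_i^2\ge d/12$ and $\E T_i^4\le Cd^2$.
By H\"older's inequality, $\E\max\{-T_i,0\}=\frac12\E|T_i|\ge c\sqrt d$. The
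Paley--Zygmund inequality now gives an absolute $c_1>0$ with
\[
\PP(T_i\le-c_1\sqrt d)\ge2c_1 .
\]
Call $i\in J$ \emph{good} if $T_i\le-c_1\sqrt d$. For large $C_0$,
\eqref{eq:V} and~\eqref{eq:margin} show that a good index has
$S_{\bar X}(X_i)\le dL/(\alpha-1)$, that is, $w(S_{\bar X}(X_i))\ge\frac12$.

A uniform vector on the simplex is negatively associated. This property is preserved
under independent unions, and under taking decreasing functions of disjoint sets of
coordinates~\cite{jp}. So the indicators of the good indices are negatively
associated, and Hoeffding's bound applies to their sum~\cite{dr}. Hence there are at
least $c_1N\ge c_1n/4$ good indices, except with probability $e^{-cn}$.

Separately, and without conditioning, Hoeffding's inequality shows that every column
has at most $c_1n/8$ entries $E_{ij}\le c_1/16$, except with probability $de^{-cn}$. On
all these events, every column has at least $c_1n/8$ good indices with $E_{ij}>c_1/16$.
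Therefore
\[
\hat F_j(\bar X)\ge\bar X_j+\frac{\alpha-1}{2\alpha n}\sum_{i\text{ good}}E_{ij}
\ge\mu-C\delta+\frac{c_1^2}{256}\,\eta\ge\mu
\]
for large $C_0$. Finally $(d+1)e^{-cn}\le\gamma/4$, because
$n\ge C_0^2\log(2d/\gamma)$. \qed
\end{proof}

\end{document}
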